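# Lower Bounds for Hidden Markov Anomaly Detection from Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a subpolynomial factor, how far the generalization bound for two-state hidden Markov anomaly detection can be improved. For $n$ sequences of length $T$, joint features of norm at most $B$, and weights of norm at most $C$, the bound of Görnitz, Braun, and Kloft contains the term $BC\,2^T/\sqrt n$. We consider the hinge loss without a prior on paths, and learners that return such a weight vector. In the worst case over distributions, input dimensions, and feature scales with given $BC$, the minimax excess risk is $\min\{1,BC,BC\sqrt{T/n}\}$ up to a factor $T^{o(1)}$. The lower bound turns locally decodable codes into observation sequences. The subpolynomial factor cannot be replaced by a constant: when $BC$, the accuracy, and the number of states are fixed, $O(T/\log T)$ sequences suffice.

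## 1. Introduction

Many applications of anomaly detection involve long sequences with unobserved structure. *Hidden Markov anomaly detection* (HMAD; Görnitz et al., 2015) extends the one-class support vector machine (Schölkopf et al., 2001) to such data by scoring each sequence with its best latent path. Its generalization bound is proportional to the number $|\mathcal Z|=K^T$ of paths, where $K$ is the number of states and $T$ is the sequence length. How much of this dependence is real?

Better upper bounds are available for related models. For maxima of linear functions, the dependence on the number of functions is polylogarithmic (Sabato & Tishby, 2012). For factor graphs there are bounds in terms of the individual factors (Cortes et al., 2016; Mustafa et al., 2021). For HMAD with fixed $K$, vector contraction (Maurer, 2016) readily replaces $K^T$ by $O(\sqrt T)$. In supervised structured prediction with a convex loss, stability even gives the rate $BC/\sqrt n$, whatever the output space (Mustafa et al., 2021). One might hope for the same with a two-state latent chain.

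The lower bounds we know of do not decide this. Bello et al. (2019) treat supervised factor graphs through a combinatorial dimension. The constructions of Shalev-Shwartz et al. (2009) and Feldman (2016) defeat $n$ samples by using exponentially many coordinates or linear pieces. A chain has exponentially many linear pieces too, but they cannot be chosen freely: their emission parts are subset sums of only $T$ vectors.

In this paper, we show that the exponent in $\sqrt T$ is optimal for two-state HMAD with the hinge loss and no prior. This holds for every learner that returns a weight vector of norm at most $C$, provided that the input dimension is unrestricted and the features are scaled so that $CT$ is small. On the same kind of data, a detector of any form needs $T^{1-o(1)}$ nominal sequences to beat random guessing by a constant, although some HMAD model separates the anomalies with margin $T^{-o(1)}$. We also prove that $O(T/\log T)$ sequences suffice when $K$, $BC$, and the accuracy are fixed. That bound is sublinear in $\log|\mathcal Z|$, and it is false for general joint feature maps.

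The closest earlier idea is due to Briët et al. (2017), who showed that locally decodable codes yield random functions on the Boolean cube whose empirical means converge slowly; see also Briët et al. (2012). Here the decoder must be realized by a Viterbi score, and we must control every weight vector in a Euclidean ball, since a learner need not return a codeword. We do this with a form of the classical lifting to a paraboloid (Edelsbrunner & Seidel, 1986). The upper bound combines Gaussian weight perturbation (Langford & Shawe-Taylor, 2002) with the type of bias correction that gains a logarithm in the estimation of nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011).

Section 2 fixes the setting. Section 3 gives a general reduction from codes, which Section 4 instantiates and complements with upper bounds. We conclude in Section 5. The proofs are in the supplementary material below.

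## 2. Hidden Markov Anomaly Detection

An input is a sequence $x=(x^1,\dots,x^T)$ of feature vectors in the real Hilbert space $\ell_2$. Our hard instances use finitely many coordinates, so they arise already with the linear kernel. For $K,T\ge2$ and a path $z\in\mathcal Z=[K]^T$, the joint feature map of Görnitz et al. (2015) is

$$
\Psi(x,z)=\Big(\big(\textstyle\sum_{t=2}^T\mathbf 1[z^t=y,\ z^{t-1}=y']\big)_{y,y'\in[K]},\ \big(\sum_{t:z^t=y}x^t\big)_{y\in[K]}\Big).
$$

Accordingly, we write $w=(w^{\rm trans},w_1,\dots,w_K)$. The score and the risk under a distribution $P$ are

$$
f_w(x)=\max_{z\in\mathcal Z}\langle w,\Psi(x,z)\rangle,\qquad R_P(w)=\mathbb E_{X\sim P}\max\{0,1-f_w(X)\}.
$$

Let $\mathcal X_B=\{x:\max_z\|\Psi(x,z)\|\le B\}$. The transition part of $\Psi$ has norm at most $T-1$, with equality on constant paths. Thus $\mathcal X_B$ is nonempty only if $B\ge T-1$.

**Problem 1** (MINIMAX HMAD PROBLEM). *Determine*

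$$
\mathcal E_n(K,T,B,C)=\inf_{\hat w}\ \sup_{P\text{ on }\mathcal X_B}\Big(\mathbb E\,R_P(\hat w)-\inf_{\|w\|\le C}R_P(w)\Big),
$$

*where $\hat w$ ranges over all, possibly randomized, maps from $n$ i.i.d. sequences to the ball $\|w\|\le C$.*

This is the setting of Theorem 3 of Görnitz et al. (2015), with the hinge loss and the prior $\delta\equiv0$. Their bound depends on $B$ and $C$ only through $BC$. The best possible bound of that kind, for two states and $B\ge 2T$, is

$$
\mathcal E^*_n(T,\Lambda)=\sup\{\mathcal E_n(2,T,B,C):B\ge2T,\ BC=\Lambda\}.
$$

Logarithms are natural, $c$ denotes positive absolute constants, and

$$
\ell=\sqrt{\log T\,\log\log T}
$$

for large $T$. Note that $e^{\ell}=T^{o(1)}$.

## 3. Lower Bounds from Codes

### 3.1. Test Systems

We use codes in which every message bit can be read from many disjoint, small integer combinations of the codeword.

**Definition 1** (TEST SYSTEM). *Let $k,D,m,q$ be positive integers with $m\le D$ and $q\ge2$. A $(k,D,m,q)$ test system consists of an encoding $\sigma:\{0,1\}^k\to\{\pm1\}^D$ and, for each $i\in[k]$, a list of $m$ tests $(h,\psi)$, where $h\in\mathbb Z^D$ and $\psi:\mathbb Z\to\{0,1\}$. For each $i$ we require the following.*

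1. *The vectors $h$ have pairwise disjoint supports and satisfy $\|h\|_1\le q$.*
2. *The fraction $\mathrm{err}_i(\mu)$ of tests with $\psi(\langle h,\sigma(\mu)\rangle)\ne\mu_i$ has mean at most $1/32$ over uniform $\mu\in\{0,1\}^k$.*

*The margin of the system is $\eta=m^2/(2^{13}q^6D^2)$.*

### 3.2. Theoretical Analysis

Without transition weights, a two-state chain that reads the observations $g$ and $-g$ adds $|\langle w_1-w_2,g\rangle|$ to its score. The next lemma shows that short sums of such terms can carry out the tests.

**Lemma 1.** *Given a test system, there are unit vectors $u_\mu\in\mathbb R^{D+1}$ for $\mu\in\{0,1\}^k$, and functions*

$$
N_{i,b}(u)=\sum_{t=0}^{q^2D}|\langle u,g_t^{i,b}\rangle|,\qquad i\in[k],\ b\in\{0,1\},
$$

*such that for all $u,i,b,\mu$:*

*(a) $N_{i,b}(u)\le(1+\eta)\|u\|$;*

*(b) $\frac12\big(N_{i,0}(u)+N_{i,1}(u)\big)\le(1-15\eta)\|u\|$;*

*(c) $N_{i,\mu_i}(u_\mu)\ge1-32\eta\,\mathrm{err}_i(\mu)$.*

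By (a) and (c), one vector scores almost optimally, on average, on the $k$ inputs selected by a message. By (b), no vector does so for both values of a bit. A learner therefore pays for the bits it has not seen.

**Theorem 2** (REDUCTION FROM CODES). *Suppose that a $(k,D,m,q)$ test system with margin $\eta$ exists and that $T\ge4q^2D$. Then, for all $n\ge1$, $B\ge2T$, and $C>0$,*

$$
\mathcal E_n(2,T,B,C)\ \ge\ \frac\eta2\min\Big\{1,\ BC,\ BC\sqrt{k/n}\Big\}-CT .
$$

*Proof.* Lemma 1 and the theorem are proved in Appendix A. □

**Remark 1** (Feature scale). Some restriction on $CT$ is necessary. If $C(T-1)\ge1$, a single self-transition weight gives every input zero loss, so $\mathcal E_n=0$. For fixed $BC$, the term $CT$ tends to zero as $B$ grows.

## 4. Minimax Rates

### 4.1. Lower Bound

Parity checks along the lines of a finite affine space give test systems with $k=T^{1-o(1)}$ and $\eta=T^{-o(1)}$. This yields our main result.

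**Theorem 3** (HMAD LOWER BOUND). *There is an absolute constant $T_0$ such that, for all $T\ge T_0$, $n\ge1$, $B\ge2T$, and $C>0$,*

$$
\mathcal E_n(2,T,B,C)\ \ge\ e^{-11\ell}\min\Big\{1,\ BC,\ BC\sqrt{T/n}\Big\}-CT .
$$

*Proof.* See Appendix B. □

For example, take $BC=1$, $n=T$, and $B=2Te^{11\ell}$, which is within a factor $T^{o(1)}$ of the smallest possible $B$. Every learner then has excess risk at least $T^{-o(1)}$ on some distribution. A linear model with the same norm bounds is learnable with excess risk $O(T^{-1/2})$.

**Remark 2** (More states). The model of Görnitz et al. allows a prior $\delta(z)$ to be added to the score of each path. Theorem 3 holds for every $K>2$ if $\delta$ equals $0$ on $\{1,2\}^T$ and $-2BC$ elsewhere (Appendix B). We do not claim it for $K>2$ with $\delta\equiv0$.

### 4.2. Upper Bounds

With independent uniform signs $\tau_i$, define the worst-case Rademacher complexity

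$$
\mathfrak R_n=\sup_{x_1,\dots,x_n\in\mathcal X_B}\mathbb E\sup_{\|w\|\le C}\frac1n\sum_{i=1}^n\tau_if_w(x_i).
$$

**Theorem 4** (HMAD GENERALIZATION BOUND). *For all $K,T\ge2$ and $n\ge1$, empirical risk minimization has expected excess risk at most $2\mathfrak R_n$, and*

$$
\mathfrak R_n\le BC\min\bigg\{\sqrt{\frac{2K(T+K)}n},\ \ c\Big(\frac{K^3T}{n\log T}\Big)^{1/5}\bigg\}.
$$

*Proof.* See Appendix C. □

The first term is a routine consequence of Maurer's inequality. The second is our contribution, and it depends on the structure of $\Psi$.

**Remark 3** (General feature maps). Consider the following variant of a standard example (cf. Shalev-Shwartz et al., 2009). Let $\mathcal Z=\{0,1\}^T$, let the inputs be pairs $(i,b)\in[T]\times\{0,1\}$, and put $\Psi((i,b),z)=\mathbf 1[z^i=b]\,e_z$ and $B=C=1$. The weight $e_\mu$ has zero risk on the uniform distribution over the pairs $(i,\mu_i)$. On the other hand, $f_w(i,0)+f_w(i,1)\le\sqrt2$ for all $\|w\|\le1$. For uniform $\mu$ and $n\le T/2$, every learner thus has expected excess risk at least $\frac12(1-1/\sqrt2)$. For two-state HMAD, with the same $|\mathcal Z|$, the excess risk at $n=\lfloor T/2\rfloor$ tends to zero.

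### 4.3. Properties

The results of this subsection are proved in Appendix D.

**Corollary 5** (MINIMAX RATE). *For $T\ge T_0$, $n\ge1$, and $\Lambda>0$,*

$$
e^{-11\ell}\ \le\ \frac{\mathcal E_n^*(T,\Lambda)}{\min\{1,\Lambda,\Lambda\sqrt{T/n}\}}\ \le\ 6 .
$$

*For $n=T$ and $\Lambda=1$, the ratio is at most $c(\log T)^{-1/5}$. Hence the left side cannot be replaced by a positive constant.*

Let $n^*(T,\varepsilon)$ be the least $n$ with $\mathcal E_n^*(T,1)\le\varepsilon$.

**Theorem 6** (SAMPLE COMPLEXITY). *The following statements hold.*

*(a) For $T\ge2$ and $\varepsilon>0$, we have $n^*(T,\varepsilon)\le\lceil c\,\varepsilon^{-5}T/\log T\rceil$.*

*(b) For each fixed $a>1$, we have $n^*(T,(\log T)^{-9a})\ge T^{1-1/a-o(1)}$.*

*(c) There is an absolute $\varepsilon_0>0$ such that $n^*(T,\varepsilon_0)\ge\exp\exp(c\sqrt{\log\log T})$ for all large $T$. This exceeds every power of $\log T$.*

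*(d) If $n^*(T,\varepsilon)\le T^{o(1)}$ for each fixed $\varepsilon>0$, then there is no family of polynomial-length binary locally decodable codes with constant query number, error tolerance, and advantage.*

The construction also limits detection performance, measured by the area under the ROC curve (AUC). Here the learner may return any scoring function, so the statement covers the $\nu$-formulation and the DC algorithm of Görnitz et al.

**Theorem 7** (DETECTION LOWER BOUND). *Let $K=2$, $T\ge T_0$, $B\ge2T$, and $C=1/B$. There is a finite family of pairs of nominal and anomalous distributions on $\mathcal X_B$ with the following properties.*

*(a) For each pair, some $w$ with $\|w\|\le C$ scores every nominal sequence at least $e^{-9\ell}$ higher than every anomalous one.*

*(b) Every procedure that computes a scoring function from $n$ nominal sequences has, on some pair, expected AUC at most $\frac12+ne^{5\ell}/T$.*

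## 5. Conclusion

In a dimension-free bound for two-state HMAD that depends on the norms through $BC$, the factor $|\mathcal Z|=2^T$ can be lowered to $O(\sqrt T)$, and to no smaller power of $T$. The obstruction is that a Viterbi score can act as a local decoder. At fixed accuracy, the chain is nevertheless easier than a general latent model with equally many paths.

The lower bounds are asymptotic, with a very large $T_0$, and concern worst-case data. The sample complexity at fixed accuracy remains open between parts (a) and (c) of Theorem 6. By part (d), a subpolynomial upper bound would rule out constant-query locally decodable codes of polynomial length, whose existence is listed as open by Ball et al. (2026).

# Supplementary Material

## A. Proofs of Results in Section 3.2

*Proof of Lemma 1.* Define $M>0$ by $M^2=128q^4D^2/m$. Then

$$
\frac m{2q^2}=32\eta M^2,\qquad \frac{4q^2D^2}{M^2}=2\eta M^2. \tag{A.1}
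$$

Put $u_\mu=(\sigma(\mu),M)/\sqrt{D+M^2}$, and fix $i$.

**Completing the tests.** Form an integer matrix $A$ with $D$ columns as follows. Begin with the $m$ vectors $h$, which we call *test rows*. For each $h$ and each pair $j<j'$ in its support, add $|h_jh_{j'}|$ copies of the row $\operatorname{sgn}(h_j)e_j-\operatorname{sgn}(h_{j'})e_{j'}$.

These rows cancel the off-diagonal entries of $A^\top A$. As the supports are disjoint, the $j$th diagonal entry is now either $0$ or $|h_j|\,\|h\|_1\le q^2$. Add copies of the rows $e_j$ until

$$
A^\top A=q^2I .
$$

For a row $a$, write $|a|=\|a\|_1$. Then $|a|\le q$ and, by integrality, $\sum_a|a|\le\sum_a\|a\|^2=q^2D$.

**Lifting the rows.** For $b\in\{0,1\}$, let $F_{a,b}(s)=s^2+\mathbf 1[\psi(s)\ne b]$ if $a$ is the row of a test $(h,\psi)$. For the other rows, let $F_{a,b}(s)=s^2$. Consider $F_{a,b}$ on the grid $\{-|a|,-|a|+2,\dots,|a|\}$, which contains $\langle a,\sigma\rangle$ for every $\sigma\in\{\pm1\}^D$. Its successive increments $d_1,\dots,d_{|a|}$ are increasing, because its second differences are at least $8-2$.

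For a subset $S_a\subseteq\{1,\dots,|a|\}$, define

$$
s_a=-|a|+2\,\#S_a,\qquad r_a=F_{a,b}(-|a|)+\sum_{l\in S_a}d_l .
$$

Since the increments increase and $F_{a,b}\ge0$,

$$
s_a^2\le F_{a,b}(s_a)\le r_a\le F_{a,b}(-|a|)+F_{a,b}(|a|). \tag{A.2}
$$

The middle inequality is an equality when $S_a$ is an initial segment. Put $s=(s_a)_a$ and $r=\sum_ar_a$. Summing (A.2) gives

$$
\|s\|^2\le r\le2q^3D+2m\le4q^3D .
$$

Let $V_b$ be the set of all vectors

$$
v(s,r)=\Big(\frac{A^\top s}{q^2},\ M-\frac r{2Mq^2}\Big)\in\mathbb R^{D+1}
$$

obtained as the subsets $S_a$ vary. This set is an affine image of a Boolean cube of dimension at most $q^2D$. Hence $V_b/M=\{g_0+\sum_{t=1}^{q^2D}\pm g_t\}$ for suitable vectors $g_t=g_t^{i,b}$, some of which may be zero. With these vectors,

$$
N_{i,b}(u)=\frac1M\max_{v\in V_b}|\langle u,v\rangle| .
$$

For any real vector $s$ and any $0\le r\le4q^3D$, the bound $\|A^\top s\|\le q\|s\|$ and (A.1) give

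$$
\|v(s,r)\|^2\le M^2-\frac{r-\|s\|^2}{q^2}+\frac{r^2}{4M^2q^4}\le(1+2\eta)M^2-\frac{r-\|s\|^2}{q^2}. \tag{A.3}
$$

**Part (a).** This follows from (A.3) and $r\ge\|s\|^2$.

**Part (b).** Let $v=v(s,r)\in V_0$ and $v'=v(s',r')\in V_1$. Their midpoint is $v(\bar s,\bar r)$, where bars denote averages. By (A.2), $\bar r_a-\bar s_a^2\ge0$ for every row. For a test row,

$$
\bar r_a-\bar s_a^2\ \ge\ \frac{(s_a-s_a')^2}4+\frac{\mathbf 1[\psi(s_a)\ne0]+\mathbf 1[\psi(s_a')\ne1]}2\ \ge\ \frac12 .
$$

Indeed, either $s_a=s_a'$ and exactly one indicator equals $1$, or $|s_a-s_a'|\ge2$. Thus $\bar r-\|\bar s\|^2\ge m/2$, and (A.1) and (A.3) yield

$$
\tfrac12\|v+v'\|\le M\sqrt{1-30\eta}\le(1-15\eta)M .
$$

Moreover, since $M^2\ge128q^4D$,

$$
\|v-(0,M)\|^2\le r/q^2+2\eta M^2\le4qD+2\eta M^2\le M^2/4 .
$$

The same holds for $v'$, so $\frac12\|v-v'\|\le M/2\le(1-15\eta)M$. Part (b) follows from the identity $|\langle u,v\rangle|+|\langle u,v'\rangle|=\max_\pm|\langle u,v\pm v'\rangle|$.

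**Part (c).** Let $b=\mu_i$, and choose initial segments $S_a$ so that $s=A\sigma(\mu)$. Then $A^\top s/q^2=\sigma(\mu)$ and $r=q^2D+m\,\mathrm{err}_i(\mu)$. Therefore

$$
\langle(\sigma(\mu),M),\,v(s,r)\rangle=M^2+D/2-32\eta M^2\,\mathrm{err}_i(\mu).
$$

Divide by $M\sqrt{D+M^2}$, which lies between $M^2$ and $M^2+D/2$. □

*Proof of Theorem 2.* Put

$$
J=\lceil2n/k\rceil,\qquad \theta=\min\Big\{1,\frac{BC}{\sqrt{2J}}\Big\},\qquad \beta=\frac{\theta\sqrt J}{\sqrt2\,C}\le\frac B2 .
$$

**The sequences.** Take $J$ orthogonal copies of $\mathbb R^{D+1}$ in $\ell_2$. In the $j$th copy, form the length-$T$ sequence

$$
x_{j,i,b}=\beta\,(g_0,-g_0,\ g_1,-g_1,\ \dots,\ g_{q^2D},-g_{q^2D},\ 0,\dots,0),\qquad g_t=g_t^{i,b}.
$$

The observations sum to zero. Hence, for every path, the emission part of $\Psi$ has the form $(y,-y)$, where $y=\beta\sum_tc_tg_t$ with $c_t\in\{0,\pm1\}$. Lemma 1(a) gives $\|y\|\le\beta(1+\eta)$. So $\|\Psi\|^2\le T^2+2\beta^2(1+\eta)^2\le B^2$, that is, $x_{j,i,b}\in\mathcal X_B$.

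For $\|w\|\le C$, let $u^j$ be the component of $w_1-w_2$ in the $j$th copy. Then $\sum_j\|u^j\|^2\le2C^2$. The transitions contribute at most $CT$ to any path, so

$$
f_w(x_{j,i,b})\le\beta N_{i,b}(u^j)+CT . \tag{A.4}
$$

If $w^{\rm trans}=0$, then $f_w(x_{j,i,b})=\beta N_{i,b}(u^j)$.

Draw independent uniform messages $\mu^1,\dots,\mu^J$. Let $P$ be the law of $x_{j,i,\mu_i^j}$ for uniform $(j,i)\in[J]\times[k]$.

**A good weight vector.** Let $u$ have the components $u^j=C\sqrt{2/J}\,u_{\mu^j}$, and let $w^\circ=(0,u/2,-u/2)$. Then $\|w^\circ\|=C$. By Lemma 1(c), the score of $w^\circ$ on $x_{j,i,\mu_i^j}$ is at least $\theta(1-32\eta\,\mathrm{err}_i(\mu^j))$. This number is at most $1$, so averaging over the messages gives

$$
\mathbb E\,R_P(w^\circ)\le1-\theta(1-\eta). \tag{A.5}
$$

**An arbitrary learner.** Condition on the $n$ sampled triples $(j,i,\mu_i^j)$ and on the learner's randomness. This fixes $\hat w$ and its vectors $u^j$, while the bits at unsampled pairs $(j,i)$ remain uniform. Let $p_j$ be the fraction of indices $i$ for which $(j,i)$ is unsampled. The average of the $p_j$ is at least $1-n/(Jk)\ge1/2$.

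Put $\kappa_j=1+\eta-16\eta p_j$. These numbers lie in $[0,1+\eta]$ and have average at most $1-7\eta$. Apply Lemma 1(a) to the sampled pairs and Lemma 1(b) to the others. By (A.4) and the Cauchy–Schwarz inequality, the conditional expected score on a fresh input is at most

$$
CT+\frac\beta J\sum_j\kappa_j\|u^j\|\le CT+\theta\Big(\frac1J\sum_j\kappa_j^2\Big)^{1/2}\le CT+\theta\sqrt{(1+\eta)(1-7\eta)}\le CT+\theta(1-3\eta).
$$

The loss is at least one minus the score. Together with (A.5), the excess risk averaged over the messages is thus at least $2\eta\theta-CT$. Some choice of messages attains at least this value. Finally, $J\le\max\{1,4n/k\}$ gives $\theta\ge\frac13\min\{1,BC,BC\sqrt{k/n}\}$. □

## B. Proofs of Results in Section 4.1

We use the classical Reed–Muller argument for decoding along lines.

**Lemma 2.** *Let $Q\ge8$ be a power of two with $4Q^3\le T$. There is a test system with $4q^2D\le T$, all errors $\mathrm{err}_i(\mu)$ equal to zero, and*

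$$
\eta\ge2^{-13}Q^{-8},\qquad k\ge\frac T{4Q^3}\exp\Big(-\frac{\log T\,\log\log T}{\log Q}\Big).
$$

*Proof.* Let $d\ge1$ be the largest integer with $4Q^{d+2}\le T$, and put $D=Q^d$ and $q=Q$. Consider the binary linear code of all functions $\mathbb F_Q^d\to\mathbb F_2$ that sum to zero on every affine line. Let $k$ be its dimension.

The rank of a matrix does not change under field extension. So $k$ is also the dimension of the space of $\mathbb F_Q$-valued functions with zero line sums. That space contains every polynomial of total degree at most $Q-2$, because $\sum_{t\in\mathbb F_Q}t^e=0$ for $0\le e\le Q-2$. Distinct such polynomials define distinct functions. Hence

$$
k\ge\binom{Q-2+d}d\ge\Big(\frac Q{2d}\Big)^d .
$$

The stated bound on $k$ follows from $Q^d>T/(4Q^3)$, $d\le\log T/\log Q$, and $2d\le\log T$.

Choose points $y_1,\dots,y_k$ such that restriction to them maps the code bijectively onto $\{0,1\}^k$. Let $\sigma(\mu)$ be the $\pm1$ version of the codeword that restricts to $\mu$. For each line through $y_i$, let $h$ be the indicator vector of the line with $y_i$ removed. These $m=(D-1)/(Q-1)\ge D/Q$ vectors have disjoint supports. The value $\langle h,\sigma(\mu)\rangle$ determines the parity of the codeword on the punctured line, and this parity is $\mu_i$. The bound on $\eta$ follows from its definition. □

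*Proof of Theorem 3.* Take the power of two with $e^\ell\le Q<2e^\ell$. For large $T$, Lemma 2 applies and gives

$$
\eta\ge2^{-21}e^{-8\ell},\qquad k\ge2^{-5}e^{-4\ell}\,T. \tag{B.1}
$$

Theorem 2 now yields the claim with the factor $2^{-25}e^{-10\ell}$, which is at least $2e^{-11\ell}$ for large $T$. □

*Proof of Remark 2.* Halve $\theta$ and $\beta$ in the proof of Theorem 2. With independent uniform signs $\tau_1,\dots,\tau_K$, the squared norm of the emission part on any path $z$ equals $\mathbb E\|\sum_t\tau_{z^t}x^t\|^2$. By Lemma 1(a), this is at most $4\beta^2(1+\eta)^2$, so the sequences again lie in $\mathcal X_B$. Paths outside $\{1,2\}^T$ score at most $-BC$ and do not affect the maximum. The rest of the proof is unchanged, and the spare factor $2$ above absorbs the halving. □

## C. Proofs of Results in Section 4.2

Fix a sample $x_1,\dots,x_n\in\mathcal X_B$. Projecting each $w_y$ onto the span of the observations preserves all scores, so we may assume that the parameter space is finite-dimensional. Let $g$ be a standard Gaussian vector in it. The next lemma recovers the score from a noisy copy of $w$.

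**Lemma 3.** *Let $\gamma>0$ and let $L\ge1$ be an integer. For each sample point $x$ there is a measurable function $G_x$ with $|G_x|\le BC$ such that, for all $\|w\|\le C$,*

$$
|\mathbb E\,G_x(w+\gamma Cg)-f_w(x)|\le BC\Big(\frac1L+c\gamma\sqrt{\frac{K^3LT}{\log T}}\Big).
$$

*Proof.* **Making the noise independent.** For a sign vector $\alpha$, the sum $\sum_t\alpha_tx^t$ is the difference of two emission blocks of some $\Psi(x,z)$. So the map $X:\alpha\mapsto\sum_t\alpha_tx^t$ on $\ell_\infty^T$ has norm at most $2B$.

The little Grothendieck theorem (Pisier, 2012, Section 5) states that, for every linear map $X$ from $\ell_\infty^T$ to a real Hilbert space, some probability vector $\lambda$ satisfies $\|X\alpha\|^2\le\frac\pi2\|X\|^2\sum_t\lambda_t\alpha_t^2$ for all $\alpha$. Consequently,

$$
(\langle x^t,x^{t'}\rangle)_{t,t'}\preceq9B^2\operatorname{diag}(\lambda).
$$

Put $\rho_t=3\gamma BC\sqrt{\lambda_t}$. For each state $y$, the noise vector $(\gamma C\langle g_y,x^t\rangle)_t$ has covariance at most $\operatorname{diag}(\rho_t^2)$. Add independent auxiliary Gaussian noise whose covariance is the difference. From $w+\gamma Cg$ we then obtain

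$$
Y_{t,y}=E_{t,y}+\rho_t\xi_{t,y},\qquad E_{t,y}=\langle w_y,x^t\rangle .
$$

The $\xi_{t,y}$ are i.i.d. standard Gaussian, and they are independent of the noisy transition weights $W=w^{\rm trans}+\gamma Cg^{\rm trans}$.

**Cutting the chain.** Split $[T]$ into consecutive windows $I$ of length $L$, the last possibly shorter. Let $\Phi_I(Y)$ be the best path score within $I$, computed with emission scores $Y$ and transition weights $W$. It depends on at most $KL$ entries of $Y$ and is $1$-Lipschitz in each.

At most $(T-1)/L$ transitions are cut, and each entry of $w^{\rm trans}$ has absolute value at most $C$. Since $T-1\le B$ and $\mathbb E\|g^{\rm trans}\|\le K$,

$$
\mathbb E\Big|\sum_I\Phi_I(E)-f_w(x)\Big|\le BC\Big(\frac1L+\gamma K\Big). \tag{C.1}
$$

**Correcting the bias.** Fix a probability density $p$ in the Schwartz class whose Fourier transform is supported in $[-1,1]$. For instance, take the normalized squared modulus of a function whose transform is smooth and supported in $[-\frac12,\frac12]$. For $\omega>0$, put $p_\omega(a)=\omega p(\omega a)$ and

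$$
\kappa=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,p_\omega^{(2j)} .
$$

Bernstein's inequality for band-limited functions gives $\|p_\omega^{(2j)}\|_1\le\omega^{2j}$, so $\|\kappa\|_1\le e^{\omega^2/2}$. The Fourier transform of $\kappa$ is $e^{\xi^2/2}\hat p_\omega(\xi)$. Thus $\kappa$ is a Schwartz function whose convolution with the standard Gaussian density is $p_\omega$. Define

$$
H(Y)=\sum_I\int\Phi_I\big((Y_{t,y}+\rho_ta_{t,y})_{t,y}\big)\prod_{t\in I,\,y\in[K]}\kappa(a_{t,y})\,da_{t,y}.
$$

Condition on $W$. The mean of $H(Y)$ equals the mean of $\sum_I\Phi_I((E_{t,y}+\rho_t\zeta_{t,y})_{t,y})$, where the $\zeta_{t,y}$ are i.i.d. with density $p_\omega$. Therefore

$$
\Big|\mathbb E[H(Y)\mid W]-\sum_I\Phi_I(E)\Big|\le\frac{cK}\omega\sum_t\rho_t\le\frac{c\gamma BCK\sqrt T}\omega. \tag{C.2}
$$

Each entry of $Y$ occurs in only one window, so $H$ is $e^{\omega^2KL/2}$-Lipschitz in each entry. The Gaussian Poincaré inequality gives

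$$
\operatorname{Var}(H(Y)\mid W)\le e^{\omega^2KL}K\sum_t\rho_t^2=9K(\gamma BC)^2e^{\omega^2KL}. \tag{C.3}
$$

Choose $\omega^2=\log T/(2KL)$, so that $e^{\omega^2KL}=\sqrt T\le T/\log T$. By (C.1)–(C.3), $\mathbb E|H(Y)-f_w(x)|$ satisfies the bound in the lemma. Clipping $H(Y)$ to $[-BC,BC]$ cannot increase the error. Let $G_x$ be the expectation of the clipped value over the auxiliary noise. □

*Proof of Theorem 4.* The bound $2\mathfrak R_n$ on the excess risk follows from standard symmetrization and scalar contraction.

For the first bound on $\mathfrak R_n$, let $(b_{ij})_j$ be an orthonormal basis of the span of $\{\Psi(x_i,z):z\in\mathcal Z\}$. It has at most $K(T+K)$ elements, and $f_w(x_i)$ is a $B$-Lipschitz function of $(\langle w,b_{ij}\rangle)_j$ in the Euclidean norm. For such functions, the inequality of Maurer (2016) states that

$$
\mathbb E\sup_{\|w\|\le C}\sum_i\tau_if_w(x_i)\le\sqrt2\,B\ \mathbb E\sup_{\|w\|\le C}\sum_{i,j}\tau_{ij}\langle w,b_{ij}\rangle,
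$$

where the $\tau_{ij}$ are independent uniform signs. The right side is at most $BC\sqrt{2nK(T+K)}$.

For the second bound, put $S=\sum_i\tau_iG_{x_i}$. The relative entropy of the law of $w+\gamma Cg$ with respect to that of $\gamma Cg$ is at most $1/(2\gamma^2)$. By the Donsker–Varadhan inequality, for every $\alpha>0$,

$$
\alpha\sup_{\|w\|\le C}\mathbb E_gS(w+\gamma Cg)\le\frac1{2\gamma^2}+\log\mathbb E_ge^{\alpha S(\gamma Cg)} .
$$

By Jensen's inequality and $|G_{x_i}|\le BC$, the last term has mean at most $n(\alpha BC)^2/2$ over the signs. Optimizing $\alpha$ and applying Lemma 3 gives

$$
\frac{\mathfrak R_n}{BC}\le\frac1{\gamma\sqrt n}+\frac1L+c\gamma\sqrt{nL\Delta},\qquad \Delta=\frac{K^3T}{n\log T}.
$$

If $\Delta\le1$, take $L=\lceil\Delta^{-1/5}\rceil$ and $\gamma=n^{-1/2}(L\Delta)^{-1/4}$. The right side is then at most $c\Delta^{1/5}$. If $\Delta>1$, use $\mathfrak R_n\le BC$. □

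## D. Proofs of Results in Section 4.3

*Proof of Corollary 5.* For the lower bound, let $B\to\infty$ in Theorem 3 with $C=\Lambda/B$. For the upper bound, the choice $\hat w=0$ has excess risk at most $\min\{1,\Lambda\}$, and Theorem 4 gives $2\Lambda\sqrt{4(T+2)/n}\le6\Lambda\sqrt{T/n}$. The last claim follows from the second bound of Theorem 4. □

An encoding $\sigma:\{0,1\}^k\to\{\pm1\}^D$ is *$(p,\alpha,\beta)$-locally decodable* if each message bit has a randomized nonadaptive $p$-query decoder that is correct with probability at least $\frac12+\beta$ on every word within Hamming distance $\alpha D$ of the codeword.

**Lemma 4.** *For all $p,\alpha,\beta>0$ there are $\varepsilon,c_1>0$ with the following property. If there is a $(p,\alpha,\beta)$-locally decodable code with $k\ge c_1$ message bits and length $D$, then $n^*(T,\varepsilon)>k$ for every $T\ge c_1D$.*

*Proof.* Katz & Trevisan (2000) show that such a code has nonadaptive $p$-query decoders that succeed with probability at least $\frac12+\beta$ on every codeword and query each coordinate with probability at most $p/(\alpha D)$; see also Briët et al. (2017, Theorem 1.9). A majority vote over a constant number of runs has error at most $1/64$. It makes at most $p'$ queries and reads each coordinate with probability at most $c'/D$. Here $p',c'\ge1$ depend only on $p,\alpha,\beta$.

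Put $m=\lfloor D/(64p'c')\rfloor$ and $q=2^{p'}$. The encoding is injective, so $D\ge k\ge c_1$. For large $c_1$ we thus have $m\ge D/(128p'c')$.

For each $i$, draw $m$ independent seeds for the decoder. A seed fixes distinct query positions $j_0,j_1,\dots$ and a function of the answers. The vector $h=\sum_l2^le_{j_l}$ has $\|h\|_1\le q$, and $\langle h,\sigma\rangle$ determines the answers. So each seed defines a test.

Replace every test whose support meets that of another by the trivial test $h=0$, $\psi\equiv0$. A given test is replaced with probability at most $mp'c'/D\le1/64$. The mean of $\mathrm{err}_i(\mu)$ over seeds and messages is therefore at most $1/32$, and we fix seeds that achieve this.

The result is a test system whose margin is at least some $\eta_0>0$ depending only on $p,\alpha,\beta$. Take $c_1\ge4q^2$. Theorem 2, with $C=1/B$ and $B\to\infty$, gives $\mathcal E_n^*(T,1)\ge\eta_0/2$ for all $n\le k$. Put $\varepsilon=\eta_0/4$. □

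*Proof of Theorem 6.* Part (a) follows from the second bound of Theorem 4.

For (b), apply Lemma 2 with $(\log T)^a\le Q<2(\log T)^a$. Then $k\ge T^{1-1/a}/(32(\log T)^{3a})$. For every $n\le k$, Theorem 2 gives $\mathcal E_n^*(T,1)\ge2^{-22}(\log T)^{-8a}$. This exceeds $(\log T)^{-9a}$ for large $T$.

For (c), we use Theorem 3 of Ball et al. (2026). For all large $k$, it provides binary $(3,\alpha,\beta)$-locally decodable codes with absolute constants $\alpha,\beta>0$ and length at most $2^{2^{O((\log\log k)^2)}}$. Take $k=\lceil\exp\exp(c\sqrt{\log\log T})\rceil$ with $c$ small. For large $T$ the length is at most $T/c_1$, and Lemma 4 applies.

For (d), suppose that such codes exist with length $D\le k^a$ for a fixed $a$ and infinitely many $k$. Lemma 4 with $T=\lceil c_1D\rceil$ then gives a fixed $\varepsilon>0$ such that $n^*(T,\varepsilon)=\Omega(T^{1/a})$ along an infinite sequence of lengths $T$. This contradicts the hypothesis. □

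*Proof of Theorem 7.* Use the error-free test system of (B.1) and the sequences of Appendix A with $J=1$, so that $\theta=1/\sqrt2$. For a message $\mu$, the nominal sequence is $x_{1,i,\mu_i}$ and the anomalous sequence is $x_{1,i,1-\mu_i}$, each with uniform $i$.

By Lemma 1(c), the vector $w^\circ$ scores every nominal sequence at least $\theta$. By Lemma 1(b), it then scores every anomalous sequence at most $\theta(1-30\eta)$. The gap $30\eta\theta$ is at least $e^{-9\ell}$ for large $T$, which proves (a).

For (b), draw $\mu$ uniformly. The AUC is the probability that a fresh nominal sequence outscores an independent anomalous one, with ties counted as one half. With probability at least $1-2n/k$, neither of their two indices occurs in the training sample. Condition on this event, on the sampled indices and bits, and on the learner's randomness. The two test sequences are then exchangeable, so the comparison succeeds with probability $1/2$. The average AUC is thus at most $\frac12+n/k$. By (B.1), $k\ge e^{-5\ell}T$ for large $T$, and (b) follows. □
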